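# Optimal Audits Beyond Thresholds: Index Policies and Tight Sample Complexity for Scarce Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

Agencies that distribute housing, credit or benefits rank applicants partly on claims that they can check only a few at a time. Estornell, Das, and Vorobeychik (2021) proved that when every applicant above a score threshold is served, uniform auditing of suspicious reports minimizes the incentive to lie. When only the top $k$ of $n$ applicants are served, they obtained an additive error of $\max\{0,1-(1+c)B/k\}$ with $B$ audits and fine $c$. This tends to the trivial bound $1$ as audits become scarce.

We determine the least achievable incentive to lie for every anonymous allocation rule, with arbitrary direct costs of lying. Uniform auditing becomes a special case of auditing by an index. For top-$k$ allocation, we reduce the additive error to any $\delta>0$ in polynomial time, given samples from the prior and access to each agent's lowest-scoring possible type. For every fixed $c>0$, the algorithm succeeds with probability $1-\beta$ using $O(n\log(2/\beta)/\delta^2)$ samples, regardless of $k$, $B$, the score function and the number of features. The guarantee covers every possible lie, including reports that never occur in the sample. We prove a matching lower bound. When the types are listed explicitly, we compute an exactly optimal policy in polynomial time.

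## 1 Introduction

A housing agency that scores households sees some of their attributes in its records and must ask about the others. A household can raise its score by answering falsely, and the agency can investigate only a few answers. Whom it should investigate depends on how scores become decisions. If everyone above a threshold is served, all successful lies are worth the same. If there are only $k$ apartments, the value of a lie depends on the claim, on the truth it might conceal, and on the competition.

Estornell, Das, and Vorobeychik (2021), henceforth EDV, formalized this problem as minimizing the largest expected gain from a unilateral lie. Their main result (Theorem 2) is that, under threshold allocation, it is optimal to spread audits evenly over suspicious reports. They call this policy UNIFORM. For top-$k$ allocation they bound the error of UNIFORM-K, which spreads audits evenly over the winners (Theorem 5). They leave three questions open: a better top-$k$ approximation, direct costs of misreporting, and a prior that must be learned.

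Two later papers are close to ours. Erlanson and Kleiner (2024) design allocation and capacity-constrained verification together, for one-dimensional types and no fine. They characterize the feasible interim audit rules for a deterministic allocation, building on Border (1991) and Che, Kim, and Mierendorff (2013). Their characterization corresponds to the case $c=0$ of our formula for the optimum, with deterministic allocation. Das, Yu, and Zhang (2026) compute and learn audit policies against the worst equilibrium. They consider a continuum of agents with finitely many ordered types, whose payments depend only on their own reports. Their running times and regret bounds grow polynomially with the number of types, which in EDV's model is exponential or infinite.

We address all three of EDV's questions. Theorem 1 gives the optimal incentive $\varepsilon^*$ for every anonymous allocation rule and all lying costs, and it implies the optimality of UNIFORM. Theorem 2, our main result, learns a top-$k$ policy within any $\delta$ of $\varepsilon^*$ in polynomial time. Theorem 3 shows that its sample size is optimal up to a constant for each fixed positive fine. Theorem 4 removes the error entirely for explicitly listed types. EDV's hardness results concern exact and multiplicative solutions of succinct instances, so they are consistent with these guarantees.

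Several of our tools are established ones. Writing an interim rule as a lottery over weighted maximizers, and finding that lottery by the ellipsoid method, follows Cai, Daskalakis, and Weinberg (2012). Our training step is Blackwell's (1956) approachability argument, in the form of priorities set by simulated debts. Zhong et al. (2018) and Jiang, Wang, and Zhang (2023) use this idea to ration inventory among finitely many customers. Balcan, Sandholm, and Vitercik (2019) use pseudo-dimension to estimate incentives to lie from samples.

On a large type space, training controls only an average over types, whereas a liar chooses the least protected report. Our main new step is a repair that turns the average guarantee into a guarantee for every report. Its loss does not depend on $n$, $B$ or the type space.

## 2 Preliminaries

A type $a=(x,z)$ consists of known features $x$ and self-reported features $z$. Let $T$ be the Borel set of possible reports and $T_0\subseteq T$ the set of possible true types. There are $n$ agents, with types drawn independently from a prior $D$ on $T_0$. If $T_0$ is finite, each of its types has positive probability. A report outside $T_0$ is a *sure-lie*. All functions are assumed measurable, and $u_+=\max(u,0)$.

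For a report profile $A=(a_1,\dots,a_n)$, let $\alpha_i(A)\in[0,1]$ be the probability that agent $i$ is served when nobody is disqualified. We assume that $\alpha$ is *anonymous*: permuting the reports permutes the probabilities.

Given a score function $f$, a *cutoff rule* serves the $k$ highest-scoring agents among those with score at least $\theta$, or all of them if there are fewer than $k$. Ties are broken uniformly at random. Threshold allocation is the case $k=n$, and top-$k$ allocation is the case $\theta=-\infty$. As in EDV, the *minimum type* $a^*$ of a report $a$ is a lowest-scoring type in $T_0$ with the same known features.

The game runs as follows.

1. The principal announces an audit policy $\phi$, with $\phi_i(A)\in[0,1]$ and $\sum_i\phi_i(A)\le B$. The budget $B$ is an integer with $1\le B<n$. Systematic sampling realizes these probabilities with at most $B$ audits.
2. Each agent learns its type $a$ and reports some $a'$ with the same $x$. It pays a direct cost $\operatorname{cost}(a,a')\ge0$, where $\operatorname{cost}(a,a)=0$.
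3. Audited liars are disqualified and fined $c\ge0$. The resource, which is worth $1$, is then allocated.

EDV's model is the case of zero direct costs.

**Definition 1 (Optimal).** Let $\varepsilon(\phi)$ be the least $\varepsilon\ge0$ for which $\phi$ is $\varepsilon$-Bayes-Nash incentive compatible ($\varepsilon$-BNIC). That is, no agent of any type gains more than $\varepsilon$ in expectation by lying when the others are truthful. Put $\varepsilon^*=\inf_\phi\varepsilon(\phi)$. A policy is *$\delta$-optimal* if $\varepsilon(\phi)\le\varepsilon^*+\delta$, and *optimal* if this holds with $\delta=0$.

We write $V\sim D^{n-1}$ for the *rival profile* faced by agent 1. Define the winning probability $P$, the *temptation* $g$ and the *deterrence* $d_i^\phi$ by

$$P(a)=\mathbb E\,\alpha_1(a,V),\qquad g(a')=\sup_{a\in T_0:\;x=x'}\big(P(a')-P(a)-\operatorname{cost}(a,a')\big)_+, \tag{1}$$

$$d_i^\phi(a)=\mathbb E_{A_{-i}}\big[(\alpha_i(a,A_{-i})+c)\,\phi_i(a,A_{-i})\big].$$

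Then $0\le g\le P\le1$ and $0\le d^\phi_i\le P+c$. Let $d^\phi=\frac1n\sum_i d_i^\phi$. For an anonymous policy, every $d_i^\phi$ equals $d^\phi$.

**Proposition 1.** $\varepsilon(\phi)=\max_i\sup_{a\in T}\big(g(a)-d_i^\phi(a)\big)_+$.

*Proof.* Truthful rivals are never disqualified. Type $a$ therefore obtains $P(a)$ by telling the truth. By reporting $a'\ne a$, it obtains $P(a')-d_i^\phi(a')-\operatorname{cost}(a,a')$. Take the supremum of the difference. ∎

## 3 Design of Optimal Audit Policies

Auditing agent $i$ threatens a loss of $\alpha_i+c$. Our policies multiply this loss by a weight that expresses how urgently the report needs deterrence. A *weight function* is a bounded function $w:T\to[0,\infty)$.

**Definition 2 (INDEX).** The index policy $\phi^w$ gives agent $i$ the index $w(a_i)(\alpha_i(A)+c)$. It audits the $B$ agents with the largest positive indices, or all agents with positive index if there are fewer than $B$. Ties are broken uniformly. We write

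$$X^w(a,V)=(\alpha_1(a,V)+c)\,\phi^w_1(a,V),\qquad d^w(a)=\mathbb E\,X^w(a,V).$$

Let $\operatorname{top}_B$ denote the sum of the $B$ largest entries of a vector. For bounded functions on $T$, define

$$\langle u,v\rangle=\frac nB\,\mathbb E_{a\sim D}[u(a)v(a)],\qquad \|u\|=\langle u,u\rangle^{1/2},$$

$$H(w)=\frac1B\,\mathbb E\operatorname{top}_B\big(w(a_i)(\alpha_i(A)+c)\big)_{i\le n},\qquad \rho(u)=\frac1B\,\mathbb E\operatorname{top}_B\big(u(a_i)\big)_{i\le n},$$

where $A\sim D^n$. The functional $\rho$ is monotone, positively homogeneous, and $1$-Lipschitz in the supremum norm. By the Cauchy–Schwarz and Jensen inequalities,

$$\rho(u)\le\mathbb E\Big(\frac1B\sum_iu(a_i)^2\Big)^{1/2}\le\|u\|. \tag{2}$$

### 3.1 General Allocation

**Theorem 1.** *For every anonymous allocation rule, prior, budget, fine and direct cost function,*

$$\varepsilon^*=\Lambda:=\sup_{w:\ \langle w,1\rangle>0}\frac{\big(\langle w,g\rangle-H(w)\big)_+}{\langle w,1\rangle}, \tag{3}$$

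*where $w$ ranges over weight functions. If $T_0$ is finite, some optimal policy audits a sure-lie whenever one is present, and otherwise follows a lottery over at most $|T_0|+1$ index policies.*

The proof uses three lemmas, which also drive our algorithm.

**Lemma 1.** *For every policy $\phi$ and weight function $w$, we have $\langle w,d^\phi\rangle\le\langle w,d^w\rangle=H(w)$. In particular, $\langle1,d^\phi\rangle\le H(1)\le1+c$.*

*Proof.* We have $B\langle w,d^\phi\rangle=\mathbb E\sum_iw(a_i)(\alpha_i+c)\phi_i$. On each profile, the sum is at most the sum of the $B$ largest indices, with equality for $\phi^w$. ∎

Call a target $y:T\to[0,1]$ *admissible* if $\langle w,y\rangle\le H(w)$ for every weight function $w$. Any target $y\le(g-\Lambda)_+$ is admissible. Indeed, with $w'=w\,\mathbf 1[g>\Lambda]$,

$$\langle w,y\rangle\le\langle w',g\rangle-\Lambda\langle w',1\rangle\le H(w')\le H(w). \tag{4}$$

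To pursue a target, we track the deterrence owed to each possible report over a sequence of simulated rival profiles.

**Definition 3 (TRAIN).** Given a target $y$ and independent rival profiles $V_1,\dots,V_R$, set $Q_0=0$. For $r=1,\dots,R$ and all $a\in T$, set

$$w_r(a)=Q_{r-1}(a)_+,\qquad Q_r(a)=Q_{r-1}(a)+y(a)-X^{w_r}(a,V_r). \tag{5}$$

The output $\psi$ is the uniform lottery over $\phi^{w_1},\dots,\phi^{w_R}$.

**Lemma 2.** *If $y$ is admissible, the shortfall $\Delta=(y-d^\psi)_+$ satisfies $\mathbb E\,\rho(\Delta)\le3(1+c)/\sqrt R$.*

*Proof.* Write $X_r=X^{w_r}(\cdot,V_r)$, and let $\mathbb E_r$ denote expectation given $V_1,\dots,V_{r-1}$. These profiles determine $w_r$, so $\mathbb E_rX_r=d^{w_r}$. Since $0\le X_r\le1+c$, Lemma 1 gives

$$\mathbb E_r\|X_r\|^2\le(1+c)\langle1,d^{w_r}\rangle\le(1+c)^2.$$

Admissibility gives $\|y\|^2\le\langle1,y\rangle\le1+c$ and $\langle w_r,y-d^{w_r}\rangle\le0$. Using $(s+t)_+^2\le(s_++t)^2$ and $(y-X_r)^2\le y^2+X_r^2$, we obtain

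$$\mathbb E_r\|(Q_r)_+\|^2\le\|w_r\|^2+2\langle w_r,y-d^{w_r}\rangle+2(1+c)^2\le\|(Q_{r-1})_+\|^2+2(1+c)^2 .$$

Hence $\mathbb E\|(Q_R)_+\|^2\le2R(1+c)^2$.

The sum $Z=\sum_r(X_r-d^{w_r})$ has orthogonal martingale increments, so $\mathbb E\|Z\|^2\le R(1+c)^2$. Finally, $R(y-d^\psi)=Q_R+Z$, and so $R\Delta\le(Q_R)_++|Z|$. Thus $\mathbb E\|\Delta\|\le(\sqrt2+1)(1+c)/\sqrt R$, and (2) finishes the proof. ∎

Lemma 2 allows large shortfalls on rare reports, which a liar would exploit. We therefore promote reports with a shortfall to a certain audit. We pay for these audits by reducing all other audit probabilities proportionally, so that no single report bears the cost.

**Definition 4 (REPAIR).** Take an anonymous policy $\psi$, a function $\hat\Delta:T\to[0,1]$ and a number $\kappa>0$. Put $u=\min(1,\hat\Delta/\kappa)$. After the reports arrive, draw one uniform $U\in[0,1]$ and let $S=\{i:u(a_i)>U\}$.

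- If $|S|\le B$, audit everyone in $S$, and audit each $i\notin S$ with probability $(1-|S|/B)\psi_i(A)$.
- If $|S|>B$, audit nobody.

This policy is anonymous and respects the budget.

**Lemma 3.** *Let $y$ be a target such that $y(a)+\kappa\le P(a)+c$ whenever $y(a)>0$. Let $\Delta=(y-d^\psi)_+$, and suppose $\sup_a|\hat\Delta(a)-\Delta(a)|\le\xi$. Then the repaired policy $\phi$ satisfies*

$$d^\phi(a)\ge y(a)-\xi-\frac{1+c}{\kappa}\,\rho(\hat\Delta)\qquad\text{for every }a\in T.$$

*Proof.* Fix agent 1's report $a$, and put $J=\min(1,|S\setminus\{1\}|/B)$. If $1\in S$, agent 1 is audited with certainty unless $J=1$. If $1\notin S$, it is audited with probability $(1-J)\psi_1$. Given $U$ and the reports, its audit probability is therefore at least

$$\mathbf 1[1\in S]+\mathbf 1[1\notin S]\,\psi_1-J.$$

For any $u_1,\dots,u_n\in[0,1]$, we have $\int_0^1\min(B,|\{i:u_i>s\}|)\,ds=\operatorname{top}_B(u_i)_i$. Adding an $n$th independent type to the rivals can only increase this quantity. Hence $\mathbb EJ\le\rho(u)\le\rho(\hat\Delta)/\kappa$. Since $U$ is independent of the rivals,

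$$d^\phi(a)\ge d^\psi(a)+u(a)\big(P(a)+c-d^\psi(a)\big)-\frac{1+c}{\kappa}\rho(\hat\Delta).$$

If $\Delta(a)=0$ or $u(a)=1$, the first two terms sum to at least $y(a)$. Otherwise $y(a)>d^\psi(a)\ge0$, so $P(a)+c-d^\psi(a)\ge\kappa$. The two terms then sum to at least $d^\psi(a)+\hat\Delta(a)\ge y(a)-\xi$. ∎

*Proof of Theorem 1.* Every policy satisfies $g-d^\phi\le\varepsilon(\phi)$ pointwise. Lemma 1 then gives $\langle w,g\rangle-H(w)\le\varepsilon(\phi)\langle w,1\rangle$, so $\Lambda\le\varepsilon^*$.

For the converse, fix $\kappa>0$ and let $y=(g-\Lambda-\kappa)_+$. This target is admissible by (4), and it meets the hypothesis of Lemma 3 because $g\le P$. By Lemma 2, some outcome of TRAIN has $\rho(\Delta)\le3(1+c)/\sqrt R$. Repairing it with $\hat\Delta=\Delta$ gives

$$\varepsilon^*\le\Lambda+\kappa+\frac{3(1+c)^2}{\kappa\sqrt R}.$$

Letting $R\to\infty$ and then $\kappa\to0$ proves (3).

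Now let $T_0$ be finite. The restrictions of the functions $d^\phi$ to $T_0$ form a polytope $\Pi$, since they are a linear image of the polytope of policies on $T_0^n$. Each vertex of $\Pi$ uniquely maximizes $\langle w,\cdot\rangle$ for some real vector $w$. The proof of Lemma 1 shows that $\phi^{w_+}$ maximizes this functional. So each vertex comes from an index policy.

Choose $d\in\Pi$ minimizing $\max_{a\in T_0}(g(a)-d(a))_+$. This minimum is at most $\varepsilon^*$. By Carathéodory's theorem, a lottery over at most $|T_0|+1$ index policies realizes $d$. Auditing a sure-lie whenever one appears leaves deterrence on $T_0$ unchanged. It gives each report outside $T_0$ deterrence $P+c\ge g$. The resulting policy is optimal. ∎

**Remark 1.** EDV's Theorem 2 is a special case. Under threshold allocation without direct costs, $g$ restricted to $T_0$ is the indicator of the set $G$ of suspicious types. Apart from its treatment of sure-lies, UNIFORM is the index policy with $w=\mathbf 1_G$. Its deterrence is a constant $d_0$ on $G$, so its incentive to lie is $(1-d_0)_+$. If $D(G)>0$, the same $w$ gives this value in (3), which proves optimality. If $D(G)=0$, then $d_0=1+c$ and the incentive is zero.

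**Example 1.** Take top-$2$ allocation with $n=3$, $B=1$, $c=0$ and no direct costs. The only feature is a self-reported score $z$, uniform on $[0,1]$. (Erlanson and Kleiner study this population with the allocation rule left free.) Here $g=P$, and UNIFORM-K leaves an incentive of $1/2$.

For any $w$, the quantity $\langle w,g\rangle-H(w)$ is the expected smaller weight of the two winners. This is at most the expected second-largest weight. With $p_s=D(w>s)$, the latter equals

$$\int_0^\infty(3p_s^2-2p_s^3)\,ds\le\frac38\int_0^\infty3p_s\,ds=\frac38\langle w,1\rangle.$$

Equality holds throughout for $w=\mathbf 1[z\ge1/4]$. Hence $\varepsilon^*=3/8$.

### 3.2 Top-$k$ Allocation

The construction above uses $g$, $\varepsilon^*$ and $\Delta$, all of which depend on the prior. For cutoff rules, samples can replace all three. We may assume $c<n/B$, since otherwise auditing each agent with probability $B/n$ is already $0$-BNIC.

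**Theorem 2.** *Consider any cutoff rule, score function, type space, budget and direct costs, and let $\delta,\beta\in(0,1)$. There is an algorithm that takes*

$$N=O\!\left(\frac{(1+c)^4}{(c+\delta)^2}\cdot\frac{n\log(2/\beta)}{\delta^2}\right)$$

*independent samples from $D$ and returns a policy $\phi$ and a number $e$. With probability at least $1-\beta$,*

$$\varepsilon(\phi)\le\varepsilon^*+\delta\qquad\text{and}\qquad|e-\varepsilon^*|\le\delta.$$

*The implied constant is absolute. Without direct costs, constructing and executing $\phi$ take time polynomial in $n$, $1/\delta$ and $\log(2/\beta)$, given oracles for $f$ and for minimum types. With direct costs, the same holds given oracles for $f$ and for the supremum in (1), where $P$ is replaced by a given step function of the score.*

EDV use the same minimum-type oracle for their Monte Carlo evaluation of UNIFORM (Theorem 10).

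We first show that deterrence can be estimated for all reports at once. We use the following standard fact (see Li, Long, and Srinivasan 2001). For a class of $[0,1]$-valued functions of pseudo-dimension at most $p$, the expected largest deviation of an $M$-sample mean from its expectation is $O(\sqrt{p/M})$.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Fix a cutoff rule and a finite lottery $\psi$ over index policies. Let $\hat d$ be the empirical deterrence of $\psi$ on $M$ independent rival profiles. For every $t>0$,*

$$\Pr\Big[\sup_{a\in T}|\hat d(a)-d^\psi(a)|>(1+c)\frac{C_0+t}{\sqrt M}\Big]\le\exp(-2t^2).$$

*The same bound holds for the empirical estimate $\hat P$ of $P$.*

*Proof.* Fix $w$. As a function of $V$, the quantity $X^w(a,V)$ depends on $a$ only through the two numbers $s=f(a)$ and $\omega=w(a)$.

For a given $V$, let $\tau$ be the larger of $\theta$ and the $k$th highest rival score, taking the latter to be $-\infty$ if $k=n$. If $s<\tau$, agent 1 loses, and the rivals are treated as if it were absent. If $s>\tau$, agent 1 wins, and the rivals compete for $k-1$ units. So the whole allocation vector depends only on whether $s$ is below, equal to, or above $\tau$.

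Once the allocation vector is fixed, $X^w$ depends only on whether $\omega(\alpha_1+c)$ is below, equal to, or above the $B$th largest rival index.

On any $m$ rival profiles, there are thus at most $2m+1$ cases for $s$, each with at most $2m+1$ cases for $\omega$. The class $\{X^w(a,\cdot):a\in T\}$ therefore takes at most $(2m+1)^2$ distinct value vectors. Since $19^2<2^9$, its pseudo-dimension is at most $8$. Its expected largest deviation is consequently at most $(1+c)C_0/\sqrt M$.

By the triangle inequality, this bound on the expectation also holds for any lottery. Changing one profile changes the largest deviation by at most $(1+c)/M$, so McDiarmid's inequality gives the tail bound. The argument for $P$ uses only the cases for $s$. ∎

The algorithm has the parameters

$$\kappa=c+\frac\delta4,\qquad K=\frac{1+c}\kappa\ge1,\qquad \eta=\frac{\delta}{54K},\qquad L=\Big\lceil\log_2\frac3\beta\Big\rceil,$$

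$$R=\Big\lceil\frac{36(1+c)^2}{\eta^2}\Big\rceil,\qquad M=\Big\lceil\frac{(1+c)^2}{\eta^2}\max\Big(4C_0^2,\ 2\ln\frac{18L}\beta\Big)\Big\rceil.$$

It tries the incentive levels $e_j=j\delta/3$ for $1\le j\le\lceil3/\delta\rceil+1$.

1. **Estimate.** Compute $\hat P$ from $M$ rival profiles. Define $\hat g$ by (1) with $\hat P$ in place of $P$, and put $y_j=(\hat g-e_j)_+$.
2. **Train.** Draw $L$ fresh batches of $R$ rival profiles. For each level $j$ and batch $l$, run TRAIN with target $y_j$ to obtain $\psi_{jl}$. All levels share the same batches.
3. **Test.** From $M$ fresh rival profiles, compute the empirical deterrence $\hat d_{jl}$ of each $\psi_{jl}$. Put $\hat\Delta_{jl}=(y_j-\hat d_{jl})_+$. Let $\hat\rho$ be the empirical version of $\rho$ on $M$ further profiles of $n$ types. Accept $(j,l)$ if $\hat\rho(\hat\Delta_{jl})\le3\eta$.
4. **Repair.** Choose an accepted pair with the least $j$. Return $e_j$ and the repair of $\psi_{jl}$ using $\hat\Delta_{jl}$ and $\kappa$. If no pair is accepted, return anything.

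*Proof of Theorem 2.* The algorithm uses at most $n(3M+LR)$ types, which is the stated bound.

Let $j^*$ be the least index with $e_{j^*}\ge\varepsilon^*+2\eta$. It exists because $\varepsilon^*\le1$ and $2\eta\le\delta/27$. Moreover,

$$e_{j^*}\le\varepsilon^*+\frac{\delta}{27}+\frac\delta3. \tag{6}$$

Write $\Delta_{jl}=(y_j-d^{\psi_{jl}})_+$ and $\nu=\exp\big(-\eta^2M/(2(1+c)^2)\big)\le\beta/(18L)$. We consider three events.

*First event: $\sup|\hat P-P|\le\eta$.* By Lemma 4, this fails with probability at most $\nu\le\beta/3$. When it holds, $|\hat g-g|\le2\eta$ everywhere. Then $y_{j^*}\le(g-\varepsilon^*)_+$, so $y_{j^*}$ is admissible by Theorem 1 and (4). Also, whenever $y_j(a)>0$,

$$y_j(a)\le P(a)+2\eta-\delta/3\le P(a)-\delta/4.$$

So every $y_j$ meets the hypothesis of Lemma 3 with our choice of $\kappa$.

*Second event: some batch $l^*$ has $\rho(\Delta_{j^*l^*})\le\eta$.* Condition on an outcome of Step 1 in the first event. By Lemma 2 and Markov's inequality, each batch independently has this property with probability at least $1/2$. The event fails with probability at most $2^{-L}\le\beta/3$.

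*Third event: the tests are accurate.* Define

$$\operatorname{err}_{jl}=\max\Big(\sup_a|\hat d_{jl}(a)-d^{\psi_{jl}}(a)|,\ \ |\hat\rho(\Delta_{jl})-\rho(\Delta_{jl})|\Big).$$

We require $\operatorname{err}_{jl}\le(j^*-j+1)\eta$ for all $l$ and all $j\le j^*$. Allowing larger errors at lower levels avoids a logarithmic loss in the union bound.

Condition on Steps 1 and 2. For each integer $m\ge1$, apply Lemma 4 with $t=m\eta\sqrt M/(2(1+c))\ge C_0$, and apply Hoeffding's inequality to $\hat\rho(\Delta_{jl})$. Together they give $\Pr[\operatorname{err}_{jl}>m\eta]\le3\nu^{m^2}$. So the event fails with probability at most $3L\sum_{m\ge1}\nu^{m^2}\le6L\nu\le\beta/3$.

Suppose now that all three events hold. Both $\rho$ and $\hat\rho$ are $1$-Lipschitz in the supremum norm. Hence $\hat\rho(\hat\Delta_{j^*l^*})\le\rho(\Delta_{j^*l^*})+2\eta\le3\eta$, and $(j^*,l^*)$ is accepted. The chosen pair $(j,l)$ therefore has $m:=j^*-j+1\ge1$. It satisfies

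$$\sup|\hat\Delta_{jl}-\Delta_{jl}|\le m\eta,\qquad \rho(\hat\Delta_{jl})\le\hat\rho(\hat\Delta_{jl})+3m\eta\le3\eta+3m\eta.$$

Since $g\le y_j+e_j+2\eta$, Lemma 3 and Proposition 1 give

$$\varepsilon(\phi)\le e_j+2\eta+m\eta+K(3\eta+3m\eta)\le e_j+9Km\eta=e_j+\frac{m\delta}6.$$

Substituting $e_j=e_{j^*}-(m-1)\delta/3$ and using (6),

$$\varepsilon(\phi)\le\varepsilon^*+\Big(\frac{19}{27}-\frac m6\Big)\delta\le\varepsilon^*+\delta.$$

Because $\varepsilon(\phi)\ge\varepsilon^*$, this also forces $m\le4$. Thus $\varepsilon^*-\delta\le e_{j^*}-\delta\le e_j\le\varepsilon^*+\delta$.

It remains to bound the running time. The function $\hat P$ is a nondecreasing step function of the score with at most $2M+1$ pieces. Without direct costs, $\hat g(a)=(\hat P(a)-\hat P(a^*))_+$. With direct costs, the assumed oracle returns $\hat g(a)$.

The weights are never tabulated over $T$. For each pair $(j,l)$ and round $r$, we store $w_r$ only on the $n-1$ types in $V_r$. Given the stored values for earlier rounds, we can compute $w_r(a)$ for any $a$ by replaying (5) for that one report. So we can build the tables round by round, and then evaluate $w_r$, $\hat d_{jl}$ and $\hat\Delta_{jl}$ on demand. Since $c<n/B$ and $K\le4/\delta$, all of this takes polynomial time. ∎

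An arbitrarily small increase in the fine absorbs the remaining error.

**Corollary 1.** *Let $\varepsilon^*$ be the optimum for fine $c$, and let $\gamma\in(0,1]$. Under the assumptions of Theorem 2, one can find, with probability at least $1-\beta$, a policy that is $\varepsilon^*$-BNIC for fine $c+\gamma$. The time is polynomial in $n$, $1/\gamma$ and $\log(2/\beta)$. In particular, the policy is exactly truthful if exact truthfulness was possible with fine $c$.*

*Proof.* Put $\mu=\gamma/(1+c+\gamma)$ and $\delta=\mu(c+\gamma)B/n$. Learn a $\delta$-optimal policy $\phi$ for fine $c$. Follow it with probability $1-\mu$, and otherwise audit $B$ uniformly random agents. Since $(1-\mu)(\alpha_i+c+\gamma)\ge\alpha_i+c$, the new deterrence is at least $d^\phi+\delta\ge g-\varepsilon^*$. ∎

## 4 Learning and Verification of Audit Policies

Theorem 2 approximates both the best policy and its value. We now show that its sample size cannot be improved for a fixed positive fine. We then give a case in which both can be computed exactly.

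### 4.1 Complexity of Learning

Under threshold allocation without direct costs, UNIFORM needs only the support of the prior. Under top-$k$ allocation, knowing the support is not enough, even with six types. As in Section 2, the learned policy is announced, so incentives are evaluated for that policy.

**Theorem 3.** *Let $c\ge0$, $1000(1+c)B\le k\le n/2$, $0<\delta\le10^{-7}$ and $0<\beta<1/4$. There is a top-$k$ instance without direct costs, and two priors supported on the same six types, with the following property. Any algorithm that returns a $\delta$-optimal policy with probability at least $1-\beta$ under each prior, using $N$ samples, has*

$$N\ge\frac{n\ln(1/(4\beta))}{(1600\,\delta)^2}.$$

Two groups will compete for audits. Under one prior, the first group needs essentially full priority. Under the other, it must give a small share to the second group.

*Proof.* Put $\lambda=8(1+c)B\le0.008k$ and $p=\lambda/n$. For $q$ in the interval $I=[(0.75k-1)/n,\ 1.25k/n]$, consider the following prior.

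| Type $(x,z)$ | $(1,1)$ | $(2,1)$ | $(3,0)$ | $(2,0)$ | $(4,0)$ | $(1,0)$ |
|---|---|---|---|---|---|---|
| Score | 4 | 4 | 3 | 2 | 1 | 0 |
| Probability | $p$ | $p$ | $q-2p$ | $1/n$ | $0.9-q-1/n$ | $0.1$ |

For $x\in\{3,4\}$, the score ignores $z$. Only the reports $(1,1)$ and $(2,1)$ have positive temptation. Both probabilities that depend on $q$ are at least $k/(2n)$.

*Temptations.* Represent scores and tie-breaking by independent uniform positions in $[0,1]$, with smaller positions better. An agent wins if its position is below $Z$, the $k$th smallest of $n-1$ uniform variables. The variable $Z\sim\operatorname{Beta}(k,n-k)$ has mean $k/n$ and variance at most $k/n^2$. By Chebyshev's inequality,

$$\Pr\big[|Z-k/n|\ge k/(4n)\big]\le16/k\le0.016.$$

So $P^+:=P(1,1)=P(2,1)\ge0.984$ and $P^-:=P(1,0)\le0.016$. Neither depends on $q$.

Moreover, $P(2,0)=F(q):=\Pr[Z-U/n>q]$, where $U$ is an independent uniform variable on $[0,1]$. Across $I$, the continuous function $F$ falls from at least $0.984$ to at most $0.016$. The two temptations are $g_1=P^+-P^-$ and $g_2=P^+-F(q)$.

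*Deterrence.* Let $N_1$ and $N_2$ count the types $(1,1)$ and $(2,1)$ in a profile. Each such agent wins with probability $\bar\alpha=k/\max(k,N_1+N_2)$. Consider the anonymous policy that audits as many reports $(1,1)$ as possible and spends the remaining budget on reports $(2,1)$. Its deterrence on these two reports is

$$\pi_1=\frac{\mathbb E[(\bar\alpha+c)\min(B,N_1)]}{\lambda},\qquad \pi_2=\frac{\mathbb E[(\bar\alpha+c)\min(N_2,(B-N_1)_+)]}{\lambda}.$$

Neither depends on $q$. Chebyshev's inequality gives $\Pr[N_1<B]\le\lambda/(7\lambda/8)^2\le1/6$. Markov's inequality gives $\Pr[N_1+N_2>k]\le0.016$. Hence $0.1\le\pi_1\le1/8$ and $0\le\pi_2\le1/48$. Set

$$\gamma=\pi_1-\pi_2\in[0.07,0.125],\qquad e=g_1-\pi_1>0.$$

*The two priors.* Choose $q_0<q_1$ in $I$ with

$$F(q_0)=P^-+\gamma,\qquad F(q_1)=P^-+\gamma-8\delta.$$

Both values lie in $[0.05,0.15]$. Call the resulting priors $D_0$ and $D_1$.

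Under $D_0$ we have $g_2-\pi_2=e$, so $\varepsilon^*(D_0)\le e$. Under $D_1$ we have $g_2-\pi_2=e+8\delta$. Reversing the priority with probability $4\delta/\gamma$ moves $4\delta$ of deterrence from the first report to the second. Hence $\varepsilon^*(D_1)\le e+4\delta$.

*The priors are close.* The density of $Z-U/n$ is log-concave, being a convolution of log-concave densities. Its variance is at most $2k/n^2$. A density with variance $\sigma^2$ has supremum at least $1/(\sigma\sqrt{12})$, so this density has supremum at least $n/(5\sqrt k)$.

A log-concave density is a concave function of its quantile level, because its derivative in that variable is the derivative of its logarithm. At levels in $[0.05,0.95]$, it is therefore at least $0.05$ times its supremum. So the density is at least $n/(100\sqrt k)$ on $[q_0,q_1]$, and $q_1-q_0\le800\delta\sqrt k/n$. It follows that

$$\chi^2(D_1\|D_0)\le\frac{4n}k(q_1-q_0)^2\le\frac{(1600\delta)^2}n, \tag{7}$$

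$$\chi^2(D_1^n\|D_0^n)\le\exp\big((1600\delta)^2\big)-1\le(2300\delta)^2. \tag{8}$$

*No policy suits both priors.* Fix any policy $\phi$, not necessarily anonymous, and define

$$\ell(A)=\frac{\bar\alpha+c}{\lambda}\Big(\min(B,N_1)-\sum_{i:\,a_i=(1,1)}\phi_i(A)\Big)\in[0,1/8].$$

Let $s_r=\mathbb E_{D_r^n}\ell$. Under $D_r$ we have $d^\phi(1,1)=\pi_1-s_r$. At most $\min(B,N_1+N_2)$ audits go to the two top types, so $d^\phi(1,1)+d^\phi(2,1)\le\pi_1+\pi_2$. Thus $d^\phi(2,1)\le\pi_2+s_r$.

If $\phi$ is $\delta$-optimal under $D_0$, then $e+s_0\le e+\delta$, so $s_0\le\delta$. If it is $\delta$-optimal under $D_1$, then $e+8\delta-s_1\le e+5\delta$, so $s_1\ge3\delta$. These cannot both hold, since Cauchy–Schwarz and (8) would give

$$s_1-s_0\le2300\,\delta\,\big(\mathbb E_{D_0^n}\ell^2\big)^{1/2}\le2300\,\delta^{3/2}<2\delta.$$

A successful learner therefore distinguishes $D_0$ from $D_1$, with error at most $\beta$ under each. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12\exp(-N\,\mathrm{KL}(D_1\|D_0))$. The theorem follows from (7) and $\mathrm{KL}\le\chi^2$. ∎

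For each fixed $c>0$ and all $\beta\le1/8$, the sample complexity is therefore $\Theta(n\log(1/\beta)/\delta^2)$ throughout the range of Theorem 3.

### 4.2 An Exactly Tractable Case

Even with a short list of types, a policy has exponentially many profiles to cover. Index policies let us avoid listing them.

**Theorem 4.** *Consider a cutoff rule. Suppose $T$ is listed explicitly, and the probabilities, scores, costs and fine are rational. Then $\varepsilon^*$ and an optimal policy of the form in Theorem 1 can be computed exactly in time polynomial in $n$ and the input length.*

*Proof.* We first compute $d^w(a)$ exactly for rational $w$. Partition the profiles $(a,V)$ by the triple $(\sigma,r,s)$. Here $\sigma$ is the $k$th highest score, $r$ is the number of scores above $\sigma$, and $s$ is the number equal to $\sigma$. There are at most $|T|n^2$ triples.

A triple fixes the allocation probability of every type. It is $0$ for a score below $\max(\theta,\sigma)$. For the remaining types, it is $1$ above $\sigma$ and $(k-r)/s$ at $\sigma$. The triple therefore fixes every type's index.

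For each triple, divide the types into nine classes by comparing their score with $\sigma$ and their index with that of $a$. There are $O(n^8)$ vectors of rival counts over these classes, each with an explicit multinomial probability. The counts determine whether the profile has the given triple and, if it does, the value of $X^w(a,V)$. Summing gives $d^w(a)$. The same calculation gives $P$, and enumeration in (1) then gives $g$.

There are finitely many vectors $v=d^w$, and their bit length has a polynomial bound independent of $w$. By Theorem 1, $\varepsilon^*$ is the value of the linear program

$$\min\Big\{\varepsilon:\ \ \varepsilon+\sum_v\mu_vv(a)\ge g(a)\ \ (a\in T_0),\quad\sum_v\mu_v=1,\quad\mu\ge0,\ \varepsilon\ge0\Big\}.$$

Its dual maximizes $\sum_a\omega_ag(a)-\zeta$ subject to $\omega\ge0$, $\sum_a\omega_a\le1$, and $\sum_a\omega_av(a)\le\zeta$ for every $v$. By Lemma 1, the most violated of the last constraints is $v=d^w$ with $w(a)=\omega_a/D(a)$. This is a polynomial-time separation oracle.

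The ellipsoid method therefore solves the dual in polynomial time, and the primal restricted to the columns it generates has the same value (Grötschel, Lovász, and Schrijver 1988, Section 6.5). Each generated column comes with its weight function. A basic optimal solution of the restricted program uses at most $|T_0|+1$ of them. ∎

## 5 Conclusion

The optimality of uniform auditing under a threshold is one case of a formula that holds for every anonymous allocation rule and all lying costs. For scarce resources, index policies followed by a repair approach the optimum arbitrarily closely in polynomial time. For a fixed positive fine and constant confidence, the data required amount to $\Theta(1/\delta^2)$ cohorts of $n$ applicants with known true types, however many features describe them.

Our bounds do not determine the best dependence on the fine. In particular, at $c=0$ the upper bound grows as $\delta^{-4}$ and the lower bound as $\delta^{-2}$. Like EDV, we bound unilateral deviations from truth-telling among agents with independent types. Correlated applicants and coordinated lying require further work.
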